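\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\A}{\mathcal A}
\newcommand{\Cy}{\mathcal C}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\step}[1]{\smallskip\noindent\textbf{#1}}

\title{Strong $W^{2,1}_p$ convergence of penalization for time-inconsistent stopping problems: sharp exponents and rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the penalized extended HJB system of a time-inconsistent stopping problem, in any dimension, as the penalty parameter $K$ tends to infinity. Luo and Yu (2026) treated dimension one, assuming that the penalized values converge and that the auxiliary functions obey uniform derivative bounds. We show that convergence along subsequences is automatic, and we give a necessary and sufficient condition for the values and the penalty terms to converge strongly in $W^{2,1}_{p,loc}$ and $L^p_{loc}$. The condition holds without those derivative bounds for all $p<\infty$ under non-exponential discounting and in stationary one-dimensional problems, and for $p<2$ under state dependence. Examples show that the exponent $2$ is sharp, and that the earlier conclusions about the auxiliary functions need correction. On a finite horizon we solve the penalized system. For rewards depending on the evaluation date, we prove that a nondegenerate solution of the variational inequality attracts all penalized solutions, at the exact rate $K^{-1/(2p)}$ in $W^{2,1}_{p,loc}$.

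\medskip\noindent
\textbf{Mathematics Subject Classification:} 60G40, 93E20, 35R35, 35K85

\medskip\noindent
\textbf{Keywords:} time-inconsistent stopping, penalization, strong convergence, convergence rate, extended HJB variational inequality
\end{abstract}

\section{Introduction}

Optimal stopping underlies the valuation of American options, asset sales and irreversible investments. Its value function solves a variational inequality, which is often analysed or computed by replacing the constraint with a penalty term $K(\cdot)^+$. For a single inequality with given data, the limit $K\to\infty$ is well understood. The penalty term is controlled by the data, the $W^{2,1}_p$ estimates are uniform in $K$, and a layer of width $K^{-1/2}$ forms at the free boundary; see \citet{BL}, \citet{KS} and \citet{HRW}.

Non-exponential discounting, state-dependent rewards and mean-variance criteria make the problem time-inconsistent. Weak equilibria are then described by an extended HJB system, in which the inequality for the value $V$ is coupled to two auxiliary functions $f$ and $g$ \citep{CL18,BKM}. Pure equilibria need not exist \citep{TWZ}, which has led to strategies randomized by an intensity or a local time \citep{CL20,BCL}. Among approximation results, \citet{DZ} solve an entropy-regularized mean-variance problem for short horizons and pass to the limit formally. \citet{WZ} construct pure equilibria in any dimension by a monotone iteration with increasing intensity caps, for nonnegative rewards under decreasing impatience. Their iterates are not the solutions of the penalized system, and they give no rate.

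The closest work is \citet{LY}, who introduced the penalized system for a general one-dimensional problem. Their main result, Theorem 3.4, assumes that this system has solutions $(V^K,f^K,g^K)$, that (a) $V^K$ converges pointwise, and that (b) several derivatives, including $f^K_{xz}$, $g^K_x$ and $g^K_{xx}$, are polynomially bounded uniformly in $K$. It states that a subsequence of the triple converges in $W^{2,1}_{p,loc}$ to a solution of the extended HJB system; the convergence obtained in the proof is weak. Under an integrability condition (c), it states that the whole sequence converges. Our contributions are the following.

First, we remove (a), allow any dimension, and prove \emph{strong} convergence of $V^K$ in $W^{2,1}_{p,loc}$ (Theorem \ref{main}). Condition (b) is replaced by a uniform integrability condition that is also necessary for the conclusion. We verify it for all $p<\infty$ under non-exponential discounting and in stationary one-dimensional problems, and for $p<2$ under state dependence. The main tool is a pointwise gradient bound for the auxiliary functions that is uniform over all stopping intensities.

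Second, we identify the limit. The assertions of \citet{LY} about $f^K$ cannot hold as stated. In Section \ref{ex1} all their hypotheses are satisfied, but no subsequence of $f^K$ converges in $W^{2,1}_{p,loc}$ and the limit violates the extended HJB system. The limit solves a relaxed system instead, and we say exactly when the two systems agree.

Third, on a finite horizon we prove that penalized solutions exist, and we obtain whole-sequence convergence with rates (Theorems \ref{exist} and \ref{rate}). Suppose that the reward depends on the evaluation date and that the extended HJB system has a solution with a nondegenerate free boundary. Then every penalized solution is within $O(K^{-1/2})$ of it uniformly, and the $W^{2,1}_p$ error is exactly of order $K^{-1/(2p)}$. This needs no sign condition, decreasing impatience or short horizon. We know of no earlier rate for this scheme under time-inconsistency.

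Finally, travelling waves show that the exponent $2$ is sharp, and that with a nonlinear function of the mean the limit value can jump in time. We also give a class of data for which the hypotheses of the rate theorem hold.

Several ideas are borrowed. Relaxing the intensity on the contact set, the associated fixed point argument and the complementarity form of the limit follow \citet{Ber}, who treated mean field games of stopping. Compactness of gradients under $L^1$ data is classical \citep{BG}, and our potential estimate is in the spirit of \citet{Ad}. Testing with a power of the penalty term is standard \citep{KS}. Lemma \ref{margin} is a continuous-time margin inequality of the kind used by \citet{Bel}. The mechanism in Section \ref{ex1} is the homogenization effect of \citet{CM}.

Section \ref{sec2} states the problem, and Section \ref{sec3} proves the main convergence theorem. Section \ref{sec4} treats finite horizons and rates. Section \ref{sec5} contains the examples.

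\section{Problem Formulation and the Penalized System}\label{sec2}

\subsection{The stopping problem and its extended HJB system}

Let $T\in(0,\infty]$, let $O\subset\R^d$ be open, and put $Q=O\times[0,T)$. The state solves
\[
dX_r=\mu(X_r,r)\,dr+\sigma(X_r,r)\,dB_r,\qquad X_t=x,
\]
and never leaves $O$. The agent at $(x,t)$ evaluates a stopping time $\tau$ by
\[
J(x,t;\tau)=\E_{x,t}F(X_\tau,\tau,x,t)+G\big(\E_{x,t}\Gamma(X_\tau,\tau),x,t\big),
\]
where $\Gamma$ may be vector valued. \citet{LY} take $d=1$, $T=\infty$ and $\Gamma(x,t)=x$.

We write $F=F(x,t,\theta)=F^\theta(x,t)$ and $G=G(y,\theta)$, where $\theta=(z,s)\in Q$. Repeated indices are summed, $D$ is the gradient in $x$, and
\[
a=\tfrac12\sigma\sigma^\top,\qquad \A=\partial_t+\mu_i\partial_{x_i}+a_{ij}\partial_{x_ix_j},\qquad
\mathcal D=\{1,\ \partial_s,\ \partial_{z_i},\ \partial_{z_iz_j}\}.
\]

\begin{assumption}\label{A1}
(1) $\mu$ and $\sigma$ are Lipschitz, and $a$ is positive definite at every point of $Q$.\\
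(2) $G\in C^{2,2,1}$ and $\Gamma\in C^{2,1}$. For each $\partial\in\mathcal D$, the function $\partial F$ has two derivatives in $x$ and one in $t$, all jointly continuous in $(x,t,\theta)$.
\end{assumption}

Local ellipticity is not listed by \citet{LY}, but their interior estimates use it. Define
\begin{align*}
\psi(x,t)&=F(x,t,x,t)+G(\Gamma(x,t),x,t),\\
S[f,g]&=-(\partial_s+\mu_i\partial_{z_i}+a_{ij}\partial_{z_iz_j})(f+G)
-2a_{ij}\big(f_{x_iz_j}+G_{y_kz_j}g^k_{x_i}\big)-a_{ij}G_{y_ky_l}g^k_{x_i}g^l_{x_j}.
\end{align*}
In the last line $\mu$ and $a$ are taken at $(x,t)$, and the derivatives at $\theta=(x,t)$ and $y=g(x,t)$. For smooth $f$ and $g$, the chain rule gives
\begin{equation}\label{chain}
\A\big[f(x,t,x,t)+G(g,x,t)\big]=\A f^\theta\big|_{\theta=(x,t)}+G_y\cdot\A g-S[f,g].
\end{equation}
With $W=\{V>\psi\}$, the extended HJB system is therefore
\begin{equation}\label{vi}
\begin{gathered}
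\max\{\A V+S[f,g],\ \psi-V\}=0,\\
\A f^\theta=0,\ \ \A g=0\ \text{ in }W,\qquad f^\theta=F^\theta,\ \ g=\Gamma\ \text{ in }W^c.
\end{gathered}
\end{equation}
Its stopping rule is $\tau^W=\inf\{r\ge t:(X_r,r)\notin W\}$. See \citet{BKM} for the connection with equilibria.

\subsection{The penalized system}

Put $S^K=S[f^K,g^K]$ and $\Lambda^K=K(\psi-V^K)^+$. The penalized system is
\begin{equation}\label{pen}
\begin{gathered}
\A V^K+S^K+\Lambda^K=0,\\
\A f^{K,\theta}+c^K(F^\theta-f^{K,\theta})=0,\qquad \A g^K+c^K(\Gamma-g^K)=0,\\
K1_{\{V^K<\psi\}}\le c^K\le K1_{\{V^K\le\psi\}},
\end{gathered}
\end{equation}
with $c^K$ Borel. The system of \citet{LY} is the case $c^K=K1_{\{V^K\le\psi\}}$. Note that $\Lambda^K=c^K(\psi-V^K)$.

For a solution we require that $V^K$, $f^{K,\theta}$ and $g^K$ lie in $W^{2,1}_{q,loc}(Q)$ for all $q<\infty$, and that $\partial f^K$ is jointly continuous for $\partial\in\mathcal D$. Given a bounded intensity $c\ge0$ and an independent unit exponential variable $\mathsf e$, let
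\[
\tau^c=T\wedge\inf\Big\{r\ge t:\int_t^rc(X_u,u)\,du\ge\mathsf e\Big\},\qquad \tau^K=\tau^{c^K}.
\]

\begin{assumption}\label{A2}
We are given solutions of \eqref{pen} along a sequence $K\to\infty$. On compact sets, $V^K$, $g^K$ and $\partial f^K$ $(\partial\in\mathcal D)$ are bounded uniformly in $K$, and $\partial f^K$ is continuous in $\theta$ uniformly in $(x,t,K)$.
\end{assumption}

\begin{remark}
No derivative in $x$ or $t$ appears in Assumption \ref{A2}. It is automatic on a finite horizon (Theorem \ref{exist}). The bounds are also assumed by \citet{LY}. The equicontinuity in $\theta$ is inherited from $F$ if $\partial f^{K,\theta}=\E\,\partial F^\theta(X_{\tau^K},\tau^K)$ and $\partial F$ is uniformly continuous. It cannot be dropped: for $F=G=0$, the functions $f^K=1+K^{-1}\sin Ks$ and $V^K=1+K^{-1}\sin Kt$ solve \eqref{pen}, and $V^K_t$ does not converge strongly.
\end{remark}

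\section{Convergence Analysis}\label{sec3}

Subsection \ref{sub} treats the equations for $(f^K,g^K)$ and for $V^K$ separately. Subsection \ref{comp} combines them.

A \emph{cylinder} is a set $\Cy=B\times[0,t_1)$, with $B$ an open ball, whose closure is compact in $Q$. We write $\Cy\Subset\Cy'$ if $\bar B\subset B'$ and $t_1<t_1'$. A \emph{cutoff} is a smooth function $0\le\zeta\le1$ vanishing near the side and top of a cylinder. The norm of $W^{1,0}_q$ is $\|u\|_q+\|Du\|_q$. Constants $C$ never depend on $K$.

We use the following facts \citep[Ch.~VII]{Lie}, \citep[Ch.~2]{Kry}. For $1<q<\infty$ and $\Cy\Subset\Cy'$,
\begin{equation}\label{int}
\|u\|_{W^{2,1}_q(\Cy)}\le C\big(\|\A u\|_{L^q(\Cy')}+\|u\|_{L^q(\Cy')}\big).
\end{equation}
For bounded $c\ge0$, the Dirichlet problem for $\A-c$ with bounded right side has a unique strong solution, and the comparison principle holds. It\^o's formula holds in $W^{2,1}_{q,loc}$ for large $q$, and $(X_r,r)$ spends no time in a null set.

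Since $a$ is Lipschitz, integration by parts and Young's inequality give, for any cutoff $\zeta$,
\begin{align}
\int\zeta^2|Du|^2&\le C\int(\zeta^2+|D\zeta|^2+|\zeta_t|)u^2+C\int\zeta^2(-u\A u)^+,\label{E1}\\
\Big|\int\zeta^2\A u\Big|&\le\int_{t=0}\zeta^2|u|\,dx+C\int\big(|\zeta_t||u|+\zeta(\zeta+|D\zeta|)|Du|\big).\label{E2}
\end{align}

\subsection{The two subproblems}\label{sub}

For $P=(x,t)$ and $P'=(y,r)$, let $|P-P'|_*=|x-y|+|t-r|^{1/2}$. In the next two lemmas $\Cy\Subset\Cy'$, and $u\in W^{2,1}_q(\Cy')$ for all $q<\infty$.

\begin{lemma}\label{pot}
For $P\in\Cy$,
\[
|Du(P)|\le C\|u\|_{L^\infty(\Cy')}+C\int_{\Cy'}|P-P'|_*^{-d-1}|\A u(P')|\,dP'.
\]
A family on which $\|u\|_{L^\infty(\Cy')}+\|\A u\|_{L^1(\Cy')}$ is bounded is precompact in $W^{1,0}_1(\Cy)$.
\end{lemma}

\begin{proof}
Extend the coefficients from $\Cy'$ so that they are bounded, Lipschitz and uniformly elliptic. The fundamental solution $\mathsf p$ and its gradient $D\mathsf p$ are continuous off the diagonal, and $|D^j\mathsf p(P,P')|\le C|P-P'|_*^{-d-j}$ for $j=0,1$ \citep[Ch.~1]{Fri}.

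Put $v=\int_{\Cy'}\mathsf p(\cdot,P')\A u(P')\,dP'$. Then $\A(u+v)=0$ in $\Cy'$ and $\|v\|_{L^{1+1/d}(\Cy')}\le C\|\A u\|_{L^1}$. Iterating \eqref{int} with the Sobolev embedding bounds $u+v$ in every $W^{2,1}_q(\Cy)$ by $C_q(\|u\|_\infty+\|\A u\|_{L^1})$. The pointwise estimate follows.

Smoothly removing the part $|P-P'|_*\le\epsilon$ from $\mathsf p$ or $D\mathsf p$ leaves a continuous kernel, and changes the integral operator on $L^1(\Cy')$ by $O(\epsilon)$ in norm. Both operators are therefore compact on $L^1(\Cy')$, which proves the second claim.
\end{proof}

The next lemma provides one majorant for the gradients of all solutions with a given intensity. This is what allows us to evaluate at the moving parameter $\theta=(x,t)$.

\begin{lemma}\label{dom}
Let $c\ge0$ be bounded and Borel. There is a function $N\ge1$ on $\Cy$ such that every solution of $\A u-cu=b$ in $\Cy'$ with $|u|,|b|\le1$ satisfies
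\[
|Du|\le N\ \text{ in }\Cy,\qquad \int_\Cy\big(|Du|^2+c|u|\big)\le C.
\]
Moreover, $\|N\|_{L^q(\Cy)}\le C_q$ for $q<2$. If $d=1$ and $\mu,\sigma,c$ do not depend on $t$, this holds for all $q<\infty$. The constants do not depend on $c$.
\end{lemma}

\begin{proof}
Fix $\Cy\Subset\Cy_1\Subset\Cy'$.

\step{Step 1: a majorant for $\A u$.}
Let $\bar u$ solve $\A\bar u-c\bar u=-1$ in $\Cy'$, with $\bar u=1$ on the side and top. By comparison, $|u|\le\bar u\le1+t_1'$. Hence
\[
|\A u|\le m:=1+c\bar u=2+\A\bar u .
\]
Since $-\bar u\A\bar u\le C$, inequality \eqref{E1} with a cutoff at parabolic scale $r$ gives $\int\zeta^2|D\bar u|^2\le Cr^d$. Then \eqref{E2} and the Cauchy--Schwarz inequality give
\begin{equation}\label{morrey}
\int_{\Cy_1\cap\{|P-\cdot|_*<r\}}m\le Cr^d,\qquad P\in\Cy,\ r>0.
\end{equation}
In particular $\int_{\Cy_1}m\le C$, which bounds $\int_\Cy c|u|$. The bound on $\int_\Cy|Du|^2$ follows from \eqref{E1}, because $-u\A u\le1$.

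\step{Step 2: a majorant for $Du$.}
Let $m_r(P)$ be $r^{-d-1}$ times the integral in \eqref{morrey}. By Lemma \ref{pot} on $\Cy\Subset\Cy_1$, we can take
\[
N=C+C\sum_{j\ge0}m_{2^{-j}R},
\]
where $R$ exceeds the parabolic diameter of $\Cy_1$. We have $\|m_r\|_\infty\le C/r$ by \eqref{morrey}, and $\|m_r\|_1\le Cr$ by Fubini's theorem. Thus $\|m_r\|_q\le Cr^{2/q-1}$, which is summable over dyadic $r$ when $q<2$.

\step{Step 3: the stationary case.}
Now let $\bar u(x)$ solve $a\bar u''+\mu\bar u'-c\bar u=-1$ on the interval $B'$, with boundary values $1$. Again $0\le\bar u\le C$. Choose $\eta(t)$ equal to $1$ on $\Cy_1$ and to $0$ at the top of $\Cy'$. Comparison gives $|\eta u|\le C\bar u$, so $|\A u|\le Cm$ in $\Cy_1$.

Here $m=1+c\bar u$ does not depend on $t$, and $\int m\,dx\le C$ over the base of $\Cy_1$ as in Step 1. So \eqref{morrey} improves to $Cr^2$. Hence $\|m_r\|_\infty\le C$ and $\|m_r\|_q\le Cr^{1/q}$, which is summable for all $q<\infty$.
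\end{proof}

We can now treat the auxiliary functions. Let $N^K$ be the majorant for $c=c^K$.

\begin{theorem}\label{aux}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. On each cylinder $\Cy$, and for $\theta$ in a compact set $\Theta\supset\Cy$,
\begin{gather}
|Dg^K|\le CN^K,\qquad |S^K|\le C\big(N^K+|G_{yy}||Dg^K|^2\big),\label{Sb}\\
\int_\Cy\big(|Df^{K,\theta}|^2+|Dg^K|^2+c^K|f^{K,\theta}-F^\theta|+c^K|g^K-\Gamma|\big)\le C.\label{L1}
\end{gather}
Along a subsequence, $g^K$, $Dg^K$, $\partial f^K$ and $D\partial f^K$ $(\partial\in\mathcal D)$ converge to the corresponding derivatives of a pair $(f,g)$. The convergence holds a.e.\ and in $L^q(\Cy;C(\Theta))$, for all $q<2$, $\Cy$ and $\Theta$. In particular $S^K\to S:=S[f,g]$ a.e.
\end{theorem}

\begin{proof}
Taking difference quotients in $\theta$ and using \eqref{int}, we find that $u=\partial f^{K,\theta}-\partial F^\theta$ solves
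\[
\A u-c^Ku=-\A\,\partial F^\theta .
\]
Likewise $u=g^K-\Gamma$ solves $\A u-c^Ku=-\A\Gamma$. Lemma \ref{dom} gives \eqref{Sb} and \eqref{L1}.

Apply the lemma also to the difference of the solutions for two parameters. For $\phi^K(\theta)=(\partial f^{K,\theta},D\partial f^{K,\theta})$ we get
\[
|\phi^K(\theta)|\le CN^K,\qquad|\phi^K(\theta)-\phi^K(\theta')|\le\omega(|\theta-\theta'|)N^K\quad\text{in }\Cy,
\]
with a modulus $\omega$ independent of $K$. By Lemma \ref{pot} and a diagonal argument, along a subsequence $(g^K,Dg^K)$ and $\phi^K(\theta)$ converge in $L^1_{loc}$, for all $\theta$ in a countable dense set. For a finite $\epsilon$-net $\{\theta_i\}$ of $\Theta$ taken from this set,
\[
\int_\Cy\sup_\Theta|\phi^K-\phi^{K'}|\le\sum_i\int_\Cy|\phi^K(\theta_i)-\phi^{K'}(\theta_i)|+C\omega(\epsilon).
\]
So $\phi^K$ converges in $L^1(\Cy;C(\Theta))$. The bounds on $N^K$ upgrade this to every $q<2$, and a further subsequence converges a.e. The limits are continuous in $\theta$ for a.e.\ $(x,t)$. This defines their values at $\theta=(x,t)$, and $S^K\to S$ a.e.
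\end{proof}

The second subproblem is a penalized obstacle problem whose source varies with $K$.

\begin{theorem}\label{obs}
Let $w^K\in W^{2,1}_{q,loc}(Q)$, for all $q<\infty$, be locally bounded uniformly in $K$ and solve
\[
\A w^K+H^K+\Lambda^K=0,\qquad\Lambda^K=K(w^K)^-,
\]
where $H^K$ is bounded in $L^1_{loc}$.\\
(a) A subsequence converges a.e.\ and in $W^{1,0}_{q,loc}$, for all $q<2$, to some $w\ge0$.\\
(b) If $H^K\to H$ in $L^p_{loc}$ with $1<p<\infty$, then along this subsequence $w^K\to w$ in $W^{2,1}_{p,loc}$ and $\Lambda^K\to\Lambda=-H1_{\{w=0\}}$ in $L^p_{loc}$. Moreover, $\max\{\A w+H,-w\}=0$ a.e.
\end{theorem}

\begin{proof}
\step{Step 1: compactness.}
Locally, $-w^K\A w^K\le C|H^K|$. By \eqref{E1}, $Dw^K$ is bounded in $L^2_{loc}$. By \eqref{E2}, $\Lambda^K\ge0$ is then bounded in $L^1_{loc}$. Lemma \ref{pot} gives (a), with $w\ge0$ because $(w^K)^-=\Lambda^K/K$.

\step{Step 2: a sharp bound on the penalty term.}
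Write $\lambda=\Lambda^K$ and $n=4p+2$, and multiply the equation by $\zeta^n\lambda^{p-1}$. If $p<2$, first use $(\lambda+\epsilon)^{p-1}-\epsilon^{p-1}$ and then let $\epsilon\to0$. We have $w^K=-\lambda/K$ where $\lambda>0$, and the boundary term at $t=0$ has a favourable sign. Integration by parts and Young's inequality give
\begin{equation}\label{E3}
\int\zeta^n\lambda^p+\frac1{CK}\int_{\{\lambda>0\}}\zeta^n\lambda^{p-2}|D\lambda|^2\le-\int\zeta^n\lambda^{p-1}H^K+\frac CK\int\zeta^{n-2}\lambda^p .
\end{equation}
Split the last integral according to whether $\zeta^2\ge K^{-1/2}$. Since $\lambda\le CK$, the last term is at most $CK^{-1/2}\int\zeta^n\lambda^p+C/K$. Let $\|\cdot\|$ denote the norm of $L^p(\zeta^n\,dx\,dt)$. H\"older's inequality and the a.e.\ convergence of $w^K$ yield
\begin{equation}\label{ls}
\limsup\|\Lambda^K\|\le\limsup\|H^K1_{\{w^K<0\}}\|\le\|H1_{\{w=0\}}\|.
\end{equation}

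\step{Step 3: strong convergence.}
By \eqref{int} and \eqref{ls}, $w^K\rightharpoonup w$ in $W^{2,1}_{p,loc}$ and $\Lambda^K\rightharpoonup\Lambda:=-\A w-H\ge0$. On $\{w=0\}$ we have $\A w=0$ a.e., so $\Lambda=-H$ there. Weak lower semicontinuity and \eqref{ls} give
\[
\|\Lambda\|\le\liminf\|\Lambda^K\|\le\limsup\|\Lambda^K\|\le\|\Lambda1_{\{w=0\}}\|.
\]
Hence $\Lambda=0$ a.e.\ on $\{w>0\}$, and the norms converge. By uniform convexity, $\Lambda^K\to\Lambda$ strongly. Applying \eqref{int} to $w^K-w$ finishes the proof.
\end{proof}

\subsection{The coupled system}\label{comp}

For $1<p<\infty$, consider the condition
\begin{equation}\tag{$\mathrm U_p$}\label{U}
\text{the family }|S^K|^p\text{ is uniformly integrable on every cylinder.}
\end{equation}
For $w=V-\psi$, we understand $w\A u$ as the distribution $\A(wu)-u\A w-2a\,Dw\cdot Du$.

\begin{theorem}\label{main}
Suppose that Assumptions \ref{A1} and \ref{A2} hold. Every subsequence has a further subsequence along which $(V^K,f^{K,\theta},g^K)\to(V,f^\theta,g)$ strongly in $W^{1,0}_{q,loc}$, for all $q<2$ and all $\theta$. Along it, the following statements hold.

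\smallskip\noindent
(i) Condition \eqref{U} holds if and only if $V^K\to V$ strongly in $W^{2,1}_{p,loc}$ and $\Lambda^K$ converges strongly in $L^p_{loc}$.

\smallskip\noindent
(ii) Condition \eqref{U} holds in each of these cases:
\begin{itemize}
\item[(A)] for all $p<\infty$, if $G=0$ and $f^K$ does not depend on $z$;
\item[(B)] for all $p<2$, if $G$ is affine in $y$;
\item[(C)] for all $p<\infty$, if $d=1$ and $\mu,\sigma,c^K$ do not depend on $t$;
\item[(D)] for all $p<\infty$, if $Dg^K$ and $Df^K_{z_j}$ are locally bounded uniformly in $K$.
\end{itemize}

\noindent
(iii) Under \eqref{U}, the limit solves the relaxed system
\begin{equation}\label{relax}
\begin{gathered}
\max\{\A V+S,\ \psi-V\}=0,\\
(V-\psi)\A f^\theta=0,\qquad(V-\psi)\A g=0,\\
(\A V+S)(f^\theta-F^\theta)=0,\qquad(\A V+S)(g-\Gamma)=0.
\end{gathered}
\end{equation}

\noindent
(iv) If \eqref{U} holds with $p>(d+2)/2$, then $W$ is open and $(f^{K,\theta},g^K)$ converges strongly in $W^{2,1}_{q,loc}(W)$ for all $q<\infty$. The limit solves \eqref{vi} a.e.\ if and only if $f^\theta=F^\theta$ for all $\theta$, and $g=\Gamma$, a.e.\ on
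\[
Z=\{V=\psi,\ \A\psi+S=0\}.
\]
In particular, it solves \eqref{vi} a.e.\ when $Z$ is a null set.
\end{theorem}

\begin{proof}
Put $w^K=V^K-\psi$ and $H^K=\A\psi+S^K$. By \eqref{Sb} and \eqref{L1}, $H^K$ is bounded in $L^1_{loc}$. Theorems \ref{aux} and \ref{obs}(a) give the subsequence.

\step{Step 1: proof of (i) and (ii).}
Under \eqref{U}, Vitali's theorem gives $S^K\to S$ in $L^p_{loc}$, so Theorem \ref{obs}(b) applies. The converse follows from $S^K=-\A V^K-\Lambda^K$. In cases (A) and (D), $S^K$ is locally bounded uniformly in $K$. By \eqref{Sb}, $|S^K|\le CN^K$ in case (B) and $|S^K|\le C(N^K)^2$ in case (C). Lemma \ref{dom} then bounds $S^K$ in $L^q_{loc}$ for some $q>p$.

\step{Step 2: proof of (iii).}
The first line of \eqref{relax} is in Theorem \ref{obs}(b). Pass to a subsequence with $\Lambda^K\to\Lambda=-(\A V+S)$ a.e. At almost every point of $\{\Lambda>0\}$ we then have $c^K=K$ for all large $K$. Fatou's lemma and \eqref{L1} give the third line.

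For the second line, note that
\[
w^K\A f^{K,\theta}=-\Lambda^K(f^{K,\theta}-F^\theta)\longrightarrow-\Lambda(f^\theta-F^\theta)=0\quad\text{in }L^1_{loc}.
\]
Inequality \eqref{E1} for $w^K-w^{K'}$ shows that $Dw^K$ converges strongly in $L^2_{loc}$. Also, $Df^{K,\theta}$ converges weakly in $L^2_{loc}$, and $f^{K,\theta}$ converges boundedly a.e. So each of the three terms defining $w^K\A f^{K,\theta}$ passes to the limit. The same argument applies to $g$.

\step{Step 3: proof of (iv).}
By the Sobolev embedding, $V^K\to V$ locally uniformly. On a compact subset of $W$ we thus have $c^K=0$ for large $K$, and \eqref{int} gives the convergence there. On $W^c$ we have $\Lambda=-(\A\psi+S)$ a.e., so $\Lambda>0$ a.e.\ on $W^c\setminus Z$. The claim follows from (iii).
\end{proof}

\begin{remark}
Case (D) uses only part of hypothesis (b) of \citet{LY}. Under their hypothesis (a), the whole sequence $V^K$ converges strongly. Both of their explicit examples are of type (C), with $O=(0,\infty)$. In both, the limit $f^\theta$ or $g$ has a kink at the free boundary, so the $W^{2,1}_q$ convergence in (iv) does not extend from $W$ to $Q$.
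\end{remark}

The following corollary replaces their whole-sequence statement.

\begin{corollary}
Let $T=\infty$, and let Assumptions \ref{A1}, \ref{A2} and \eqref{U} hold with $p>(d+2)/2$. Suppose that $V^K\to V$ pointwise, that $Z$ is null for every limit point, and that
\[
|F^\theta|+|f^{K,\theta}|+|\Gamma|+|g^K|\le C_\theta(1+|x|^M).
\]
Fix $(x,t)$ and put $\tau=\tau^W$. Assume that $\tau<\infty$, that $\E|X_\tau|^M<\infty$, and that $\E[(1+|X_r|^M)1_{\{\tau>r\}}]\to0$ as $r\to\infty$. Assume also that a.s.\ the path spends positive time in $W^c$ during every interval $(\tau,\tau+\delta)$. Then, along the whole sequence,
\[
f^{K,\theta}(x,t)\to\E F^\theta(X_\tau,\tau),\qquad g^K(x,t)\to\E\Gamma(X_\tau,\tau).
\]
\end{corollary}

\begin{proof}
Every subsequence has a further one as in Step 2 above. Along it, $\int_t^rc^K(X_u,u)\,du$ is eventually zero if $r<\tau$, and tends to infinity if $r>\tau$ by Fatou's lemma. Hence $\tau^K\to\tau$ a.s. It\^o's formula gives
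\[
f^{K,\theta}(x,t)=\E\big[F^\theta(X_{\tau^K},\tau^K)1_{\{\tau^K\le r\}}+f^{K,\theta}(X_r,r)1_{\{\tau^K>r\}}\big].
\]
Let $K\to\infty$, and then $r\to\infty$ through values that are not atoms of $\tau$. The argument for $g^K$ is the same.
\end{proof}

\section{Extensions: Finite Horizon and Rates}\label{sec4}

\subsection{Existence of penalized solutions}

\begin{assumption}\label{A3}
$T<\infty$, and Assumption \ref{A1} holds on $[0,T]$. The functions $\Gamma$, $G$, $G_y$ and $\partial F$ $(\partial\in\mathcal D)$ have polynomial growth.
\end{assumption}

In this section, solutions of \eqref{pen} are required to be continuous up to time $T$, to grow polynomially in $x$, and to equal $(\psi,F,\Gamma)$ at time $T$.

\begin{theorem}\label{exist}
Under Assumption \ref{A3}, system \eqref{pen} has a solution for every $K>0$, and every sequence of solutions satisfies Assumption \ref{A2}. If $F$ does not depend on $z$, neither does $f^K$.
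\end{theorem}

\begin{proof}
Give $\mathcal K=\{c\in L^\infty(Q):0\le c\le K\}$ the weak-$*$ topology. It is convex, compact and metrizable.

\step{Step 1: the linear problem.}
For continuous $\phi$ of polynomial growth, put $\Pi^c\phi(x,t)=\E_{x,t}\phi(X_{\tau^c},\tau^c)$. Exhausting $O$ by bounded domains, and using It\^o's formula and \eqref{int}, shows that $\Pi^c\phi$ is the unique solution of polynomial growth of
\[
\A u+c(\phi-u)=0,\qquad u(\cdot,T)=\phi(\cdot,T).
\]
Independently of $c$,
\begin{equation}\label{pi}
|\Pi^c\phi-\phi|(x,t)\le\E_{x,t}\sup_{t\le r\le T}|\phi(X_r,r)-\phi(x,t)|.
\end{equation}
Let $c_n\to c$ in $\mathcal K$, and let $\phi_n\to\phi$ locally uniformly with a common polynomial bound. By \eqref{int}, the functions $\Pi^{c_n}\phi_n$ and their gradients are precompact for local uniform convergence on $Q$. By \eqref{pi} and uniqueness, their only limit point is $\Pi^c\phi$, and the functions converge locally uniformly up to time $T$.

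\step{Step 2: the value of an intensity.}
Omitting the argument $\theta=(x,t)$ of $G$, define
\begin{gather*}
f^{c,\theta}=\Pi^cF^\theta,\qquad g^c=\Pi^c\Gamma,\qquad E^c=G(\Gamma)-G(g^c)-G_y(g^c)\cdot(\Gamma-g^c),\\
V^c=f^c(x,t,x,t)+G(g^c)+\Pi^cE^c.
\end{gather*}
Note that $\partial f^{c,\theta}=\Pi^c\partial F^\theta$. If $c$ is smooth, Schauder estimates justify \eqref{chain}, and we obtain
\begin{equation}\label{Vc}
\A V^c+S[f^c,g^c]+c(\psi-V^c)=0,\qquad V^c(\cdot,T)=\psi(\cdot,T).
\end{equation}
Apply Step 1, also with $\phi_n=\partial F^{\theta_n}$ and $\theta_n\to\theta$. It shows that $V^c$ and $S[f^c,g^c]$ depend continuously on $c$ for local uniform convergence. By density and \eqref{int}, equation \eqref{Vc} holds for all $c\in\mathcal K$.

\step{Step 3: the fixed point.}
The correspondence
\[
c\mapsto\big\{c'\in\mathcal K:K1_{\{V^c<\psi\}}\le c'\le K1_{\{V^c\le\psi\}}\big\}
\]
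has nonempty convex values and a closed graph. It therefore has a fixed point \citep{Gli}, which solves \eqref{pen}.

Conversely, by linear uniqueness any solution equals $(V^c,f^c,g^c)$ with $c=c^K$. The bound $|\Pi^c\phi|\le\E\sup_r|\phi(X_r,r)|$ then gives Assumption \ref{A2}. The last claim is clear from the formula for $f^c$.
\end{proof}

\subsection{Whole-sequence convergence and the exact rate}

\begin{assumption}\label{A4}
Assumption \ref{A3} holds with $O=\R^d$, $G=0$ and $F=F(x,t,s)$. The coefficients $\mu,\sigma$ are bounded, and $a$ is uniformly elliptic. The function $h(x,t,s)=\A F(\cdot,\cdot,s)(x,t)$ and its derivative $h_s$ are bounded.
\end{assumption}

Let $(V,f)$ solve \eqref{vi}, with $f(x,t,s)=\E_{x,t}F(X_\tau,\tau,s)$ and $\tau=\tau^W\wedge T$. Assume that $w=V-\psi$ is bounded, continuous up to time $T$ with $w(\cdot,T)=0$, and in $W^{2,1}_{q,loc}$ for all $q<\infty$. By Dynkin's formula, $H=\A\psi+S$ is given by
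\begin{equation}\label{H}
H(x,t)=h(x,t,t)-\E_{x,t}\int_t^\tau h_s(X_r,r,t)\,dr .
\end{equation}
The same formula with $\tau^K$ gives $H^K=\A\psi+S^K$. Put $\Lambda=-H1_{W^c}$ and $\ell(t)=\sqrt{T-t}$.

\begin{definition}\label{reg}
Such a solution is \emph{regular} if $H$ is Lipschitz for $|\cdot|_*$, and there are $\kappa>0$ and $\rho\in W^{2,1}_{\infty,loc}(Q)$ with $W=\{\rho>0\}$ and
\begin{gather}
|\rho|\le\ell,\qquad|D\rho|+\ell|\A\rho|\le1/\kappa,\qquad|D\rho|+|\rho|/\ell\ge\kappa,\label{R1}\\
w\ge\kappa\ell\rho^2\ \text{ in }W,\qquad H\le-\kappa\ell\ \text{ in }W^c.\label{R2}
\end{gather}
\end{definition}

These conditions ask for a smooth free boundary, quadratic growth of $w$ and strict complementarity, each with its natural degeneration at time $T$. They concern one solution of \eqref{vi}, and not the penalized solutions. Section \ref{ex3} verifies them from the data in a class of problems.

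For a possibly randomized stopping time $\nu\in[t,T]$, define its regret by
\begin{equation}\label{regret}
\mathcal E(\nu)=w(x,t)-\E\int_t^\nu H\,dr=\E\,w(X_\nu,\nu)+\E\int_t^\nu\Lambda\,dr .
\end{equation}
Integrands are evaluated along $(X_r,r)$, and the second equality is It\^o's formula. In particular $\mathcal E(\tau)=0$.

\begin{lemma}\label{margin}
For a regular solution there is $C$ such that, for all $(x,t)$, $\nu$ and $\beta>0$,
\[
\E\int_{\tau\wedge\nu}^{\tau\vee\nu}e^{-\beta(r-t)}\,dr\le C\beta^{-1/4}\mathcal E(\nu)^{1/2}.
\]
\end{lemma}

\begin{proof}
\step{Step 1: a barrier.}
Define $\eta(t)\ge0$ by $\eta^2=(1-e^{-\beta(T-t)})/\beta$. Then
\[
\eta\le\ell\wedge\beta^{-1/2},\qquad(\eta^2)'-\beta\eta^2=-1,\qquad-\tfrac12\le\eta\eta'\le0.
\]
Put $y=\rho^+/\eta$ and $\Phi=\eta^2(1-e^{-ny})$, so that $0\le\Phi\le n\eta\rho^+$. In $W$,
\[
\A\Phi-\beta\Phi\le-1+e^{-ny}\big[1+n/\kappa+ny/2-n^2a\,D\rho\cdot D\rho\big].
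\]
If $y\le\kappa/2$, then $|D\rho|\ge\kappa/2$ by \eqref{R1}, and the bracket is negative for large $n$. If $y>\kappa/2$, the second term is at most $1/2$ for large $n$. So we can fix $n$, independent of $\beta$, with $\A\Phi-\beta\Phi\le-1/2$ in $W$.

\step{Step 2: stopping too early.}
By It\^o's formula on $[\nu,\tau]$ and \eqref{R2},
\[
\tfrac12\E\Big[1_{\{\nu<\tau\}}\int_\nu^\tau e^{-\beta(r-t)}dr\Big]\le\E\,\Phi(X_\nu,\nu)\le n\beta^{-1/4}\E\big[(\ell^{1/2}\rho^+)(X_\nu,\nu)\big]\le C\beta^{-1/4}\mathcal E(\nu)^{1/2}.
\]

\step{Step 3: stopping too late.}
For $\delta>0$, let
\[
\chi=\Phi+\tfrac12n\eta\delta\big((1-\rho^-/\delta)^+\big)^2 .
\]
The two one-sided derivatives in $\rho$ agree at $\rho=0$, so $\chi\in W^{2,1}_{\infty,loc}$. Using $\eta'\le0$ and \eqref{R1}, we get
\[
\A\chi-\beta\chi\le-\tfrac12+C(1+\ell/\delta)1_{W^c}\quad\text{a.e.}
\]
Also $\chi\ge0$, and $\chi(X_\tau,\tau)\le C\beta^{-1/2}\delta$. By \eqref{R2}, $\E\int_t^\nu\ell1_{W^c}\,dr\le\mathcal E(\nu)/\kappa$. Moreover $\int_t^Te^{-2\beta(r-t)}\ell(r)^{-1}dr\le C\beta^{-1/2}$. It\^o's formula on $[\tau,\nu]$ and the Cauchy--Schwarz inequality now give
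\[
\E\Big[1_{\{\tau<\nu\}}\int_\tau^\nu e^{-\beta(r-t)}dr\Big]\le C\Big(\beta^{-1/2}\delta+\beta^{-1/4}\mathcal E(\nu)^{1/2}+\mathcal E(\nu)/\delta\Big).
\]
Minimizing over $\delta$ completes the proof.
\end{proof}

\begin{theorem}\label{rate}
Suppose that Assumption \ref{A4} holds and that \eqref{vi} has a regular solution $(V,f)$. Then every solution of \eqref{pen} with $K\ge1$ satisfies
\begin{equation}\label{r1}
\sup_{x,t}\E_{x,t}|\tau^K-\tau|+\|V^K-V\|_\infty+\|f^K-f\|_\infty\le CK^{-1/2}.
\end{equation}
For every cylinder $\Cy$ and $1<p<\infty$,
\begin{equation}\label{r2}
\|V^K-V\|_{W^{2,1}_p(\Cy)}\le CK^{-1/(2p)}.
\end{equation}
If $\Cy$ meets the free boundary $\{\rho=0\}$, the left side of \eqref{r2} is also at least $C^{-1}K^{-1/(2p)}$ for large $K$.
\end{theorem}

\begin{proof}
Put $\epsilon=K^{-1/2}$ and $w^K=V^K-\psi$. By \eqref{H}, $H$ and $H^K$ are bounded uniformly in $K$.

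\step{Step 1: $\tau^K$ is almost optimal for the running reward $H^K$.}
The equation for $w^K$ can be written in two ways:
\[
\A w^K-c^Kw^K+H^K=0,\qquad\A w^K-Kw^K+H^K+K(w^K)^+=0 .
\]
Hence
\begin{equation}\label{FK}
w^K(x,t)=\E\int_t^{\tau^K}H^Kdr,\qquad w^K(x,t)\ge\E\int_t^Te^{-K(r-t)}H^Kdr\ge-C\epsilon^2.
\end{equation}
Since $\A w^K+H^K\le0$, It\^o's formula up to $\tau$ then gives
\begin{equation}\label{sub2}
w^K(x,t)\ge\E\int_t^\tau H^Kdr-C\epsilon^2 .
\end{equation}
Combining \eqref{regret}, \eqref{FK} and \eqref{sub2}, we obtain
\begin{equation}\label{two}
\mathcal E(\tau^K)\le\E\int_{\tau\wedge\tau^K}^{\tau\vee\tau^K}|H^K-H|\,dr+C\epsilon^2 .
\end{equation}

\step{Step 2: a contraction in a weighted norm.}
Let
\[
\Delta=\sup_{x,t}e^{-\beta(T-t)}\E_{x,t}|\tau^K-\tau|\le T.
\]
By \eqref{H}, $|H^K-H|(\cdot,r)\le\|h_s\|_\infty\Delta e^{\beta(T-r)}$. Inserting this in \eqref{two} and using Lemma \ref{margin}, we find
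\[
\mathcal E(\tau^K)\le C\beta^{-1/4}\Delta e^{\beta(T-t)}\mathcal E(\tau^K)^{1/2}+C\epsilon^2 .
\]
Hence $\mathcal E(\tau^K)^{1/2}\le C\beta^{-1/4}\Delta e^{\beta(T-t)}+C\epsilon$. The lemma with $\beta=1$ gives $\E|\tau^K-\tau|\le C\mathcal E(\tau^K)^{1/2}$. Therefore
\[
\Delta\le C\beta^{-1/4}\Delta+C\epsilon,
\]
with $C$ independent of $\beta$. Fixing $\beta$ large yields $\Delta\le C\epsilon$, and so $\|H^K-H\|_\infty\le C\epsilon$. Now \eqref{r1} follows from \eqref{FK} and Dynkin's formula for $F$.

\step{Step 3: the upper bound.}
Work on a cylinder $\Cy'\Supset\Cy$, where $\ell$ is bounded below. The second part of \eqref{FK} and the Lipschitz continuity of $H$ give
\[
0\le\Lambda^K\le H^-+C\epsilon.
\]
Lemma \ref{margin} with $\nu=t$ gives $\E(\tau-t)\le Cw^{1/2}$. So \eqref{sub2} implies $w^K\ge w-C\epsilon w^{1/2}-C\epsilon^2$, and thus $w\le C\epsilon^2$ wherever $\Lambda^K>0$. By \eqref{R2},
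\begin{equation}\label{layer}
W\cap\{\Lambda^K>0\}\cap\Cy'\subset\{0<\rho\le C\epsilon\}\cap\Cy'.
\end{equation}
By \eqref{R1} and the implicit function theorem, this set has measure $O(\epsilon)$. Since $\Lambda=H^-$ on $W^c$, we obtain $\int_{\Cy'}(\Lambda^K-\Lambda)^+\le C\epsilon$.

The difference $v=w^K-w$ solves $\A v=-(H^K-H)-(\Lambda^K-\Lambda)$. Because $w\Lambda=0$, we have $v(\Lambda^K-\Lambda)\le(w^K)^-\Lambda\le C\epsilon^2$. Hence $-v\A v\le C\epsilon^2$, and \eqref{E1} and \eqref{E2} give $|\int\zeta^2(\Lambda^K-\Lambda)|\le C\epsilon$. Together with the bound on the positive part, this yields
\begin{equation}\label{Lam1}
\int\zeta^2|\Lambda^K-\Lambda|\le C\epsilon .
\end{equation}
As $\Lambda^K-\Lambda$ is bounded, its local $L^p$ norms are $O(\epsilon^{1/p})$. Then \eqref{int} gives \eqref{r2}.

\step{Step 4: the lower bound.}
We have $\Lambda^K+H^K=(\Lambda^K-\Lambda)+H1_W+(H^K-H)$. By \eqref{layer} and \eqref{Lam1}, $\Lambda^K(\Lambda^K+H^K)$ is $O(\epsilon)$ in $L^1_{loc}$. So \eqref{E3} with $p=2$ gives
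\[
\int_\Cy|D\Lambda^K|^2\le C/\epsilon .
\]
Near a free boundary point in $\Cy$, and after a rotation, $W=\{x_1>b(x',t)\}$ for $(x',t)$ in a set $\Sigma$ of positive measure. There $\Lambda=0$ for $x_1>b$, and $\Lambda\ge4\alpha$ for $x_1\le b$, with some $\alpha>0$.

Consider the segments $|x_1-b(x',t)|\le\delta\epsilon$. If $\Lambda^K$ oscillates by at least $2\alpha$ on one of them, then $\int|D\Lambda^K|^2dx_1\ge2\alpha^2/(\delta\epsilon)$ along it. For a small fixed $\delta$, this can happen on at most half of $\Sigma$. On each remaining segment, $|\Lambda^K-\Lambda|\ge\alpha$ on one of the two halves. Hence
\[
\|\A v\|_{L^p(\Cy)}\ge C^{-1}\epsilon^{1/p}-C\epsilon,
\]
which proves the claim because $p>1$.
\end{proof}

Together with Theorem \ref{exist}, this also shows that \eqref{vi} has at most one regular solution.

\section{Examples}\label{sec5}

In the first two subsections $d=1$, $O=\R$, $T=\infty$, $\mu=0$ and $\sigma=\sqrt2$, so that $\A=\partial_t+\partial_{xx}$.

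\subsection{A limit that does not solve the extended HJB system}\label{ex1}

Take $G=0$, $\Gamma=x$ and $F=3e^{-2(t-s)}-4e^{-(t-s)}$. Then $\psi=-1$.

\begin{proposition}
For every $K>1$, system \eqref{pen} has a solution with $c^K=K1_{\{V^K\le\psi\}}$ and $g^K=x$, such that $f^K$ and $f^K_s$ are bounded uniformly in $K$ for $t\ge s$, and
\[
V^K\to\psi,\qquad f^K\to e^{-2(t-s)}-2e^{-(t-s)}
\]
locally uniformly. No subsequence of $f^{K,\theta}$ converges weakly in $W^{2,1}_{1,loc}$.
\end{proposition}

\begin{proof}
\step{Step 1: construction.}
Put $l=1/K$. For $0\le\epsilon\le l$, let $c$ be the even $2l$-periodic function equal to $K$ on $[0,\epsilon]$ and to $0$ on $(\epsilon,l]$. For $j=1,2$, let $\phi_j\in[0,1]$ be the periodic solution of
\[
\phi_j''-j\phi_j+c(1-\phi_j)=0.
\]
Define $f^K=3e^{-2(t-s)}\phi_2-4e^{-(t-s)}\phi_1$, $V^K=3\phi_2-4\phi_1$ and $w=V^K+1$. Direct substitution gives the equation for $f^K$ and the identity $\A V^K+S^K+c(\psi-V^K)=0$. The latter reads
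\begin{equation}\label{wex}
w''-(2+c)w=4\phi_1-2 .
\end{equation}
For $\epsilon=0$ we have $w=1$. For $\epsilon=l$ we have $w=\frac4{K+1}-\frac6{K+2}<0$. By continuity, we can choose $\epsilon\in(0,l)$ with $w(\epsilon)=0$.

On $[\epsilon,l]$, $\phi_1$ is a positive multiple of $\cosh(l-x)$. On $[0,\epsilon]$, it equals $\frac K{K+1}+A\cosh(x\sqrt{K+1})$, and matching derivatives gives $A<0$. So $\phi_1'<0$ on $(0,l)$.

Since $w(\epsilon)=0$, the product $cw$ is Lipschitz, and we may differentiate \eqref{wex}. Thus $v=w'$ satisfies $v''-(2+c)v<0$ and $v(0)=v(l)=0$. Hence $w'>0$ on $(0,l)$, and $c=K1_{\{w\le0\}}$.

\step{Step 2: the limit.}
Integration gives $\int_0^lc(1-\phi_j)=j\int_0^l\phi_j\le jl$, so $|\phi_j'|\le jl$. As $w(\epsilon)=0$, we get $w\to0$ uniformly. Evaluating \eqref{wex} at the minimum and at the maximum of $w$ gives $\phi_1(0)>\frac12>\phi_1(l)$. Hence $\phi_1\to\frac12$, and then $\phi_2\to\frac13$.

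The same integral identity shows that $K\epsilon/l\to1$. So $\A f^{K,\theta}=c(f^{K,\theta}-F^\theta)$ has local mass of order one on a set of density $O(1/K)$. It is therefore not uniformly integrable.
\end{proof}

Here $W=\emptyset$ and $\tau^W=t$, so hypotheses (a), (b) and (c) of \citet[Theorem 3.4]{LY} all hold. (As in their first example, we read (b) for $t\ge s$. Modifying $F$ for $t<s-1$ makes it hold everywhere.) Yet $f\ne F$ for $t>s$, so the limit does not solve \eqref{vi}. It solves \eqref{relax}, with $Z=Q$.

The choice $\epsilon=l$ gives a second family of solutions, with $V^K\to\psi$ and $f^K\to F$. Alternating between the two families shows that the whole sequence $f^K$ need not converge. The gap is in Step 2 of the proof of their Theorem 3.2, which takes $F-f^K$ to vanish on the boundary of $\{V^K\le\psi\}$. Only $\psi-V^K$ need vanish there.

\subsection{Sharpness of the exponents}

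Put $\xi=\sqrt K\,x+\frac32K(t-1)$, so that $\A\varphi(\xi)=K(\varphi''+\frac32\varphi')$. Take $c^K=K1_{\{\xi\le0\}}$. The function
\[
U(\xi)=\tfrac34e^{\xi/2}\quad(\xi\le0),\qquad U(\xi)=1-\tfrac14e^{-3\xi/2}\quad(\xi>0)
\]
solves $U''+\frac32U'=1_{\{\xi\le0\}}U$. It is the probability of never stopping. For $j=1,2$, let $Y_j$ be the $C^1$ solution of
\[
Y_j''+\tfrac32Y_j'-1_{\{\xi\le0\}}Y_j=2(U')^j
\]
that is given for $\xi\le0$ by
\[
Y_1=\tfrac3{10}\xi e^{\xi/2},\qquad Y_2=\tfrac3{16}(e^\xi-e^{\xi/2}).
\]
Then $Y_j<0$ for $\xi<0$, $Y_j(0)=0$ and $Y_j'(0)>0$. For $\xi>0$ we have $(e^{3\xi/2}Y_j')'>0$, and $Y_j'+\frac32Y_j$ is bounded. So $Y_j$ increases there to a finite limit $Y_j(\infty)>0$.

\begin{proposition}
The following families solve \eqref{pen} and satisfy Assumption \ref{A2}.

\smallskip\noindent
(a) For $F=x-z$, $G=0$ and $\Gamma=x$, let
\[
V^K=K^{-1/2}Y_1(\xi),\qquad f^K=(x-z)(1-U(\xi))+V^K,\qquad g^K=x.
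\]
No subsequence of $V^K$ converges strongly in $W^{2,1}_{2,loc}$, or is bounded in $W^{2,1}_{p,loc}$ for any $p>2$.

\smallskip\noindent
(b) For $F=-1-Y_2(\infty)$, $G=y^2$ and $\Gamma=1$, let
\[
V^K=Y_2(\xi)-Y_2(\infty),\qquad g^K=1-U(\xi),\qquad f^K=Fg^K.
\]
No subsequence of $V^K$ converges even weakly in $W^{2,1}_{1,loc}$, and none of $g^K$ converges strongly in $W^{1,0}_{2,loc}$.
\end{proposition}

\begin{proof}
In both cases $V^K-\psi$ has the sign of $\xi$. We have $S^K=-2\sqrt K\,U'$ in (a) and $S^K=-2K(U')^2$ in (b). So \eqref{pen} reduces to the equations for $U$ and $Y_j$.

In (a), $V^K\to0$ uniformly, while
\[
K^{1-p/2}\int_{-1}^1\!\int_0^2|V^K_{xx}|^p\,dt\,dx\longrightarrow\tfrac43\int_\R|Y_1''|^p>0 .
\]
In (b), $V^K\to-Y_2(\infty)1_{\{t<1\}}$ a.e., and this limit jumps in time. Also $g^K\to1_{\{t<1\}}$ a.e., while $\int_{-1}^1\!\int_0^2|g^K_x|^2\,dt\,dx\to\frac43\int_\R(U')^2>0$.
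\end{proof}

Thus both bounds, $q<2$ and $p<2$, in Theorem \ref{main} are optimal, and case (B) does not extend to nonlinear $G$. The same jump occurs with $\Gamma=x$: take $F=f^K=0$, $G=(y-z)^2$, $g^K=x+U$ and $V^K=Y_2$.

These examples use the infinite horizon, where no terminal value is prescribed. Never stopping is worth $K^{-1/2}Y_1(\infty)$ in (a) and zero in (b). We do not know whether the exponents can be improved on a finite horizon.

\subsection{A general discount function}\label{ex3}

\begin{proposition}
Let $X$ be a standard Brownian motion on $\R$. Suppose that Assumption \ref{A4} holds and that $h$ has bounded continuous derivatives up to order two. Put $h_0(x)=h(x,T,T)$, and assume
\[
h_0(0)=0<h_0'(0),\qquad\inf_{|x|\ge\delta}\operatorname{sgn}(x)h_0(x)>0\quad\text{for all }\delta>0 .
\]
Then, for some $T_0<T$, system \eqref{vi} on $[T_0,T]$ has a regular solution with a nonempty free boundary.
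\end{proposition}

For instance, $F=-\mathsf d(t-s)\tanh x$ qualifies for every smooth discount function with $\mathsf d(0)=1$ and $\mathsf d'(0)<0$. For such data, on $[T_0,T]$, penalized solutions exist and all converge at the rates of Theorem \ref{rate}.

\begin{proof}
Let $\mathcal B$ be the set of functions on $[T_0,T]$ with $b(T)=0$ and $|b(t)-b(r)|\le L|\ell(t)-\ell(r)|$. We fix $L$ large and then $T-T_0$ small. Constants $C$ do not depend on $L$, and constants $C_L$ may. Choose $\delta,\kappa_0>0$ with $h_0'\ge2\kappa_0$ on $[-\delta,\delta]$.

\step{Step 1: the source generated by a boundary.}
For $b\in\mathcal B$, the function $\rho=\ell\tanh((x-b)/\ell)$ satisfies \eqref{R1}. Let $\tau_b$ be the exit time from $\{x>b\}$, capped at $T$. The barrier $\Phi$ of Lemma \ref{margin} uses only \eqref{R1}, so
\begin{equation}\label{mb}
\E_{x,t}(\tau_b-t)\le C_L\ell(t)(x-b(t))^+ .
\end{equation}
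Define $H^b=h(x,t,t)-R^b$ by \eqref{H} with $\tau=\tau_b$.

Drive two copies of the state by the same Brownian motion. When one copy stops, \eqref{mb} bounds the remaining time of the other. A shift of the starting time by $\epsilon$ moves the horizon by $\epsilon$, and moves the boundary at time $r$ by at most $L\epsilon/\ell(r)$. This gives
\[
|R^b|\le C\ell^2,\qquad|R^b_x|\le C_L\ell,\qquad|R^b_t|\le C_L,\qquad|R^b-R^{\hat b}|\le C_L\ell\|b-\hat b\|_\infty .
\]

\step{Step 2: the fixed point.}
For a stopping time $\nu\le1$ of a standard Brownian motion $B$ with $\E\nu>0$, put
\[
j_\nu(x,t)=\frac1{\E\nu}\,\E\int_0^\nu H^b(x+\ell B_u,\,t+\ell^2u)\,du,\qquad\ell=\ell(t).
\]
Doob's inequality gives $\E\int_0^\nu|B_u|\,du\le\E[\nu^{1/2}\sup_{u\le\nu}|B_u|]\le2\E\nu$. Hence, uniformly in $\nu$,
\[
|j_\nu-h_0(x)|\le C\ell,\qquad|\partial_xj_\nu-h_0'(x)|\le C_L\ell,\qquad|\partial_tj_\nu|\le C/\ell+C_L .
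\]
So $j_\nu(\cdot,t)$ has a unique zero $b_\nu(t)=O(\ell)$. It is positive exactly to the right of this zero, and $\partial_xj_\nu\ge\kappa_0$ on $[-\delta,\delta]$. Moreover, $|b_\nu'|\le(C/\ell+C_L)/\kappa_0\le L/(2\ell)$. Thus $\tilde b=\inf_\nu b_\nu$ lies in $\mathcal B$.

The ordinary stopping problem with running reward $H^b$ has value $w=\ell^2\sup_\nu(\E\nu)j_\nu^+$, and its continuation region is $\{x>\tilde b\}$. By Step 1, the map $b\mapsto\tilde b$ has Lipschitz constant $C_L\sqrt{T-T_0}<1$ in the supremum norm. Let $b$ be its fixed point.

As $H^b$ is bounded and Lipschitz, $w$ lies in every $W^{2,1}_{q,loc}$ and solves $\max\{\A w+H^b,-w\}=0$, and $\tau_b$ is optimal \citep[Ch.~3]{BL}. Therefore $V=\psi+w$ and $f=\E F(X_{\tau_b},\tau_b,s)$ solve \eqref{vi}, with $H=H^b$.

\step{Step 3: verification of \eqref{R2}.}
Below, $\alpha>0$ denotes small constants independent of $(x,t)$. Let $\nu=1$ if $B_{1/2}>0$, and $\nu=\frac12$ otherwise. Then $\E\int_0^\nu B_u\,du>0$, and Taylor's formula gives
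\[
0\ge j_\nu(b(t),t)\ge h_0(b(t))+\alpha\ell-C\ell^2 .
\]
By the shape of $h_0$ and the bound $|H-h_0|\le C\ell^2$, it follows that $H\le-\alpha\ell$ for $x\le b(t)$.

Now let $x=b(t)+y\ell$ with $y>0$, and put $y_1=y\wedge1$. Let $\nu$ be the rescaled optimal time from $x'=b(t)+y_1\ell/2$. Since $j_\nu(x',t)>0$, Step 2 gives $j_\nu(x,t)\ge\alpha y_1\ell$. Also $b(t+\ell^2u)-b(t)\le L\ell u$. By Girsanov's theorem and the reflection principle,
\[
\E\nu\ge\mathbb P\big(y_1/2+B_u>Lu\text{ for all }u\le1\big)\ge\alpha y_1 .
\]
Hence $w(x,t)\ge\alpha^2\ell^3y_1^2\ge\alpha^2\ell\rho^2$.
\end{proof}

\end{document}
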